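# Decomposition Sampling on Nested Covers: Sampling and Counting from Seeds When Every Cell Has Few Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an algorithm that combines Metropolis–Hastings chains, none of which has converged, into a rapidly mixing chain with the exact target distribution. A finite state space is divided $L$ times, each cell into at most $b$ parts, until single states remain. Assume that the lazy chain restricted to any cell has at most $k$ eigenvalues above $1-\lambda$. We prove that there are at most $k$ states, called seeds, given which $O(bk^3L)$ agents produce a sample with total variation error $\varepsilon$ in $O(L\lambda^{-1}\log(1/\pi_*)\log(1/\varepsilon))$ parallel steps. Here $\pi_*$ is the least probability of a state. The normalizing constant is estimated at polynomial cost. No mixture representation, description of the modes, or bound on the spectral gap is needed. Seeds can be hard to find in general, but for monotone chains with at most two slow eigenvalues the two extreme states suffice.

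**Keywords** Parallel Computing · Metropolis–Hastings · Higher-order spectral gap · Approximate counting.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm of Metropolis et al (1953) and Hastings (1970) converges at a rate set by its slowest mode. One barrier can make it useless, however well it performs on each side of the barrier.

Running many chains at once, as in Rosenthal (2000), does not solve this problem. Even if every mode is visited, the modes appear in proportions decided by the starting values. Hallgren and Koski (2014) proposed Decomposition sampling, in which agents sample overlapping parts of the space and the proportions are estimated from the overlaps. They identified the selection of the cover as the main open problem and expected it to become less robust in high dimension. The difficulty is that their cover must both separate the modes and link them across the barriers. Grenioux et al (2025) describe the weighting of modes in high dimension as an open challenge even when the modes have been located.

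This paper shows that a cover does not have to separate the modes or cross the barriers. It is enough that each of its cells has *few* slow modes, and that the starting values reach the modes of the full space. On $\{0,1\}^n$ the cover may simply fix the coordinates one at a time.

The main result, Theorem 1, reads as follows in that case. Suppose that, whenever an initial segment of the coordinates is fixed, the lazy chain has at most $k$ eigenvalues above $1-\lambda$. Then there are at most $k$ seeds from which one can build a chain that preserves the target exactly and contracts total variation by $47/48$ per iteration. An iteration takes $O(n\lambda^{-1}\log(1/\pi_*))$ MH steps on each of $O(k^3n)$ agents. Slow modes thus increase the number of agents, but not the number of steps an agent takes. The first $k$ eigenvalues do not enter the bound, and the original chain may be reducible.

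Jerrum et al (1986) showed that rapid sampling on all cells gives approximate counting. Theorem 1 replaces the second eigenvalue in this principle by the $(k+1)$st, at the price of $k$ seeds.

Several earlier methods divide the state space. VanDerwerken and Schmidler (2013), Basse et al (2016) and Park (2026) use partitions. Dinner et al (2020) and Lee et al (2026) analyze overlapping windows. These methods rely on the chains converging within their parts. Here no restricted chain is required to converge.

Two results are closer to ours. Koehler et al (2025) show that a gap after $k$ eigenvalues gives sampling from about $k/\varepsilon^2$ starting values. They need no assumption on cells, but the starting values must be drawn from the target, so the weights of the modes are part of the input. Lee and Santana-Gijzen (2025) start from one point per mode and also treat continuous spaces. They assume a mixture whose components mix rapidly and retain a share of the mass when tilted towards these points. Their bound is polynomial in $1/\varepsilon$ and in the inverse of that share, which is at most the least mixture weight. Guarantees for tempered particle methods, such as that of Mathews and Schmidler (2024), also need lower bounds on the weights. Our assumption is spectral, the weights enter only through $\log(1/\pi_*)$, and the accuracy of sampling enters through $\log(1/\varepsilon)$.

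The idea is to compute the density of what the unconverged chains produce. A population of chains is followed down through the cells, and the fractions that fall in successive cells are multiplied. The product defines a random distribution which can be both sampled and evaluated. A mode may be amplified exponentially on the way down, so the errors might be expected to multiply. Measured in relative entropy over all cells at once, they only add.

The population scheme is related to the estimator of Knuth (1975), stochastic enumeration (Rubinstein 2013) and "go with the winners" (Aldous and Vazirani 1994; Dimitriou and Impagliazzo 1996). Gabrié et al (2022) obtain a proposal with a known density by training a flow on unconverged chains. Other borrowed tools are credited where they are used.

Section 2 introduces the notation and three algorithms.

1. The first turns unconverged chains into a proposal with a known density.
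2. The second uses this proposal in a chain that preserves the target.
3. The third estimates the normalizing constant.

Section 3 contains applications and a discussion. The formal statements are collected in Appendix A and proved in Appendix B.

## 2 Nested Decomposition Sampling

Let $\mathsf S$ be a finite set with at least two elements and let $f:\mathsf S\to(0,\infty)$. Put $Z=\sum_x f(x)$, $\pi=f/Z$ and $\pi_*=\min_x\pi(x)$. Measures are row vectors. We write $\|\mu-\mu'\|_{\rm TV}=\frac12\|\mu-\mu'\|_1$, and $D$ denotes relative entropy.

A *nested cover* is a sequence of partitions $\mathcal C_0,\dots,\mathcal C_L$, each refining the one before, where $\mathcal C_0=\{\mathsf S\}$ and $\mathcal C_L$ consists of single states. Their elements are *cells*. The *children* of $C\in\mathcal C_t$ are the cells of $\mathcal C_{t+1}$ inside $C$. The cells containing a given state form a *branch*. Each branch is a linked cover in the sense of Hallgren and Koski (2014). For $\mathsf S\subseteq\{0,1\}^n$ the *coordinate cover* fixes the first $t$ coordinates at level $t$.

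Each cell $C$ has a Markov kernel $K_C$ that preserves $\pi(\cdot\mid C)$. Let $K_t$ be the kernel on $\mathsf S$ that acts as $K_C$ on each $C\in\mathcal C_t$. Then $K_L=I$, and the *sweep*

$$R=K_0K_1\cdots K_L$$

preserves $\pi$.

The main example starts from a $\pi$-reversible kernel $P$ that is lazy, meaning $P(x,x)\ge1/2$. Its restriction $P_C$ rejects every move out of $C$, and we take $K_C=P_C^\tau$. The eigenvalues of $I-P_C$ are written $0=\lambda_1(P_C)\le\lambda_2(P_C)\le\dots\le1$, with $\lambda_j(P_C)=1$ for $j>|C|$.

We assume that we can run the kernels, evaluate $f$, and identify the cells containing a state. In one *round* every agent applies one kernel $K_C$, without communication. Between rounds the resulting states are counted and redistributed. Starting values come from a distribution $\nu$, typically uniform on a list of seeds.

### 2.1 The Proposal

Algorithm 1 assigns a mass $q(C)$ to every cell, and a distribution $\rho_C$ on $C$ to every cell of positive mass.

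**Algorithm 1** Constructing the proposal

> Put $q(\mathsf S)=1$ and $\rho_{\mathsf S}=\nu K_0$.
>
> **for** $t=0,\dots,L-1$ and each $C\in\mathcal C_t$ with $q(C)>0$ **do**
>
> 1. Draw $\xi^C_1,\dots,\xi^C_N$ independently from $\rho_C$.
> 2. For each child $C'$, let $N_{C'}$ be the number of these particles in $C'$ and put $q(C')=q(C)N_{C'}/N$.
> 3. If $N_{C'}>0$, put $\rho_{C'}=N_{C'}^{-1}\sum_{i:\,\xi_i^C\in C'}K_{C'}(\xi^C_i,\cdot)$.
>
> **end for**

Cells below a cell of mass zero get mass zero. The masses of the single states form a random probability distribution $q$ on $\mathsf S$.

A cell is processed only when it is needed, and its particles are then kept for as long as the same $q$ is in use. To evaluate $q(x)$, follow the branch of $x$. To draw from $q$, pass to the child $C'$ with probability $N_{C'}/N$ at each level. Either operation takes $L$ rounds with $N$ agents.

### 2.2 Merging

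Put $w=f/q$, with $w(x)=\infty$ if $q(x)=0$. The last step of the next algorithm is the multiple-proposal update of Tjelmeland (2004) and Andrieu et al (2010).

**Algorithm 2** One iteration from the state $x$

> 1. Draw $Y_0\sim R(x,\cdot)$.
> 2. Take a fresh $q$ from Algorithm 1 and draw $Y_1,\dots,Y_B$ independently from it.
> 3. If $q(Y_0)=0$, return $Y_0$. Otherwise return $Y_j$, $0\le j\le B$, with probability proportional to $w(Y_j)$.

An iteration takes at most $2L$ rounds with $(B+1)N$ agents. It preserves $\pi$ for every choice of $\nu$, $N$ and $B$.

### 2.3 The Normalizing Constant

Let $X\sim\pi$ be independent of $q$, and let $Y\sim q$. For $\zeta>0$, the overlap of $f$ and $\zeta q$ can be evaluated from either side, as in Bennett (1976):

$$Z\,\mathbb E\min\{1,\zeta/w(X)\}=\mathbb E\sum_x\min\{f(x),\zeta q(x)\}=\mathbb E\min\{w(Y),\zeta\}.\tag{1}$$

In Algorithm 3, each $X$ is the endpoint of an independent run of Algorithm 2, and $w(X)$ is evaluated with its own fresh $q$. Each $Y$ is drawn from, and evaluated with, its own fresh $q$.

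**Algorithm 3** Estimating $Z$

> 1. Draw $X_1,\dots,X_J$ and put $\zeta=50JB\min_j w(X_j)$.
> 2. Draw $X'_1,\dots,X'_r$ and $Y_1,\dots,Y_r$.
> 3. Return $\hat Z=\sum_i\min\{w(Y_i),\zeta\}\big/\sum_i\min\{1,\zeta/w(X'_i)\}$.

The algorithm reports failure if $\zeta=\infty$ or if the denominator vanishes.

### 2.4 Selection of the Cover and the Seeds

The cover should satisfy the following condition.

**Assumption 1** *For every $t<L$ and every $C\in\mathcal C_t$,*

$$\sum_{z\in C}\max_{y\in C}K_{t+1}(y,z)\le\kappa .$$

The left side is the sum studied by Shtarkov (1987), and it counts the modes in the children of $C$. If the kernel has $m$ closed classes in $C$ and reaches equilibrium in each, the sum equals $m$. It remains meaningful when the modes leak into each other at arbitrary rates.

The seeds should satisfy the following condition, with $M\ge1$ and $0<\alpha\le1$.

**Assumption 2** *For every $y\in\mathsf S$,*

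$$\sum_z\min\{K_0(y,z),\,M\,\nu K_0(z)\}\ge\alpha .$$

For $m$ equally likely seeds one takes $M=m$. It is then sufficient that a run from any state can be coupled with a run from some seed so that they end together with probability $\alpha$. The seeds need not reflect the weights of the modes.

## 3 Applications and results

The examples use the coordinate cover.

### 3.1 Monotone Systems

Call $P$ *monotone* if $\mathsf S$ has a partial order with a least and a greatest state, and $P$ maps increasing functions to increasing functions. Lazy heat-bath dynamics is monotone for the ferromagnetic Ising model with arbitrary fields, for the hard-core model on a bipartite graph, and for the random-cluster model with cluster weight at least one.

For such chains Theorem 1 gives a criterion that needs no seeds as input. Suppose that $\lambda_3(P_C)\ge1/\mathrm{poly}(n)$ on every cell and that $\log(1/\pi_*)\le\mathrm{poly}(n)$. Then $\pi$ can be sampled in time polynomial in $n$ and $\log(1/\varepsilon)$, and $Z$ has a fully polynomial randomized approximation scheme. Below the top level, polynomially many slow modes may be allowed.

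Gheissari and Sinclair (2022) start from the extreme states in Ising models where symmetry gives the weights of the two phases. The present criterion needs no symmetry. It must, however, be verified for the instances at hand.

### 3.2 Mixtures and Transient Modes

Let $P$ be the lazy single-flip MH chain on $\{0,1\}^n$, so that $P(x,x')=\frac1{2n}\min\{1,f(x')/f(x)\}$ for neighbors.

First suppose that $g\le f\le cg$, where $g=f_1+\dots+f_k$ and the chain of each $f_i>0$ has spectral gap at least $\gamma$ on every cell. If $\sum_Cf_i\varphi=0$ for all $i$, then

$$\sum_{\{x,x'\}\subseteq C}\frac{\min\{f(x),f(x')\}}{2n}(\varphi(x)-\varphi(x'))^2\ \ge\ \gamma\sum_i\sum_Cf_i\varphi^2\ \ge\ \frac\gamma c\sum_Cf\varphi^2,$$

where the first sum is over neighbors. The min–max principle gives $\lambda_{k+1}(P_C)\ge\gamma/c$, as in Koehler et al (2025). Theorem 1 therefore applies without access to the components.

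The modes of different cells can also be unrelated. Group the coordinates into consecutive triples $(s,u,v)$. Let each triple contribute a factor $\omega\le1$ to $f$ if $s=1$ and $u\ne v$, and a factor 1 otherwise. A free triple has gap of order $1/n$, uniformly in $\omega$. Fixing $s=1$ creates two modes, which disappear when $u$ is fixed. At most one triple is partly fixed in a cell, so $\lambda_3(P_C)$ is always at least of order $1/n$. For small $\omega$, a typical branch nevertheless meets order $n$ different barriers.

### 3.3 Exponentially Many Light Modes

Assumptions 1 and 2 concern all states, however unlikely. Proposition 3 replaces them by averages under $\pi$, at the price of polynomial dependence on $1/\varepsilon$. Any number of modes of sufficiently small total mass is then permitted.

Taking $\nu=\pi$ gives the normalizing constant from pilot samples. In this case the averaged condition on the cover is also necessary. For polynomial $L$, Algorithm 1 attains every inverse polynomial accuracy with polynomially many particles if and only if the quantity $e(\kappa)$ of Appendix A attains every inverse polynomial size with polynomial $\kappa$.

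### 3.4 Comparing Unconverged Chains

Convergence diagnosis is hard for statistical zero knowledge in general; see Bhatnagar et al (2011). Under Assumption 1, Proposition 4 gives an evaluable approximation of $P^T(x,\cdot)$ for every $x$, once $T$ exceeds a polynomial threshold. No seeds are needed.

If $q$ and $q'$ are built from $x$ and $x'$, then

$$\|q-q'\|_{\rm TV}=\mathbb E_{Y\sim q}\,(1-q'(Y)/q(Y))_+ .$$

The integrand lies in $[0,1]$. The total variation distance between two unconverged chains can thus be estimated at cost polynomial in $T$, $L$, $\tau$, $\kappa$ and the inverse accuracy.

### 3.5 Discussion and Developments

The seeds cannot be omitted from Theorem 1. The following example is in the spirit of Ge et al (2018). For $v\in\{0,1\}^n$ put $f(x)=\max\{1,2^{n-4d(x,v)}\}$, where $d$ is Hamming distance. This is within a factor two of a sum of two product measures, so Section 3.2 gives $\lambda_3(P_C)\ge1/(4n)$. Also $\pi_*\ge4^{-n}$.

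The ball $\{d(x,v)<n/4\}$ has probability at least $1/2$, and $f=1$ outside it. Choose $v$ uniformly and compare with a run on $f\equiv1$. By Hoeffding's inequality, an algorithm making $m$ evaluations returns a point of the ball with probability at most $(m+1)e^{-n/8}$.

The results are limited to finite spaces, and the spectral assumption concerns the cells as well as the full space. Tuning the algorithms requires bounds on the parameters in the assumptions. The powers of $k$ have not been optimized, and no experiments are reported. We do not know whether seeds can be found efficiently for monotone chains with more than two slow modes.

# A Theoretical Results

The first proposition bounds the error of the proposal.

**Proposition 1** *The output of Algorithm 1 satisfies $\mathbb Eq=\nu R$. Under Assumption 1,*

$$\mathbb E\,D(q\,\|\,\nu R)\le L(\kappa-1)/N .$$

The second concerns Algorithms 2 and 3.

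**Proposition 2** *The kernel $H$ of Algorithm 2 preserves $\pi$. Suppose that Assumptions 1 and 2 hold, $B=\lceil8M/\alpha\rceil$ and $N=\lceil28ML\kappa/\alpha\rceil$.*

1. *For all $x$ and $j$, $\ \|H^j(x,\cdot)-\pi\|_{\rm TV}\le(1-\alpha^2/12)^j$.*
2. *Let $0<\varepsilon\le1$, $J=\lceil8/\alpha\rceil$ and $r=\lceil10^4JB^2/(\alpha\varepsilon^2)\rceil$. Let each run in Algorithm 3 have $\lceil12\alpha^{-2}\log(40(J+r))\rceil$ iterations. Then $\mathbb P(|\hat Z/Z-1|\le\varepsilon)\ge3/4$.*

Taking the median of independent repetitions makes the failure probability exponentially small. The main result derives both assumptions from the spectrum.

**Theorem 1** *Let $P$ be lazy and $\pi$-reversible, and let every cell have at most $b$ children. Suppose that $\lambda_{k+1}(P_C)\ge\lambda>0$ for every cell $C$, including $\mathsf S$, where $1\le k\le|\mathsf S|$. Put $K_C=P_C^\tau$ with*

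$$\tau=\left\lceil\lambda^{-1}\log\frac{2(k+1)}{\pi_*}\right\rceil=O\!\left(\lambda^{-1}\log\frac1{\pi_*}\right).$$

1. *Assumption 1 holds with $\kappa=b(k+1)$.*
2. *There are at most $k$ seeds whose uniform distribution satisfies Assumption 2 with $M=k$ and $\alpha=1/2$.*
3. *Given such seeds and $0<\varepsilon\le1/2$, Algorithm 2 reaches total variation error $\varepsilon$ from any state with $O(bk^3L)$ agents in $O(L\tau\log(1/\varepsilon))$ parallel steps. Algorithm 3 estimates $Z$ within relative error $\varepsilon$, with probability at least $3/4$, using $O(bk^5L/\varepsilon^2)$ agents and $O(L\tau\log(k/\varepsilon))$ parallel steps.*
4. *If $\lambda_2(P)\ge\lambda$, any single seed satisfies Assumption 2 with $M=1$ and $\alpha=1/2$. If $P$ is monotone and $\lambda_3(P)\ge\lambda$, the least and greatest states satisfy it with $M=2$ and $\alpha=1/2$. The bounds of part 3 hold in both cases.*

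Parallel steps are steps of the restricted chains. The agents exchange particles once every $\tau$ steps.

For the averaged version, put $A_t=K_{t+1}\cdots K_L$, with $A_L=I$, and

$$e(\kappa)=\max_{t<L}\ \sum_{C\in\mathcal C_t}\ \sum_{y,z\in C}\pi(y)\big(A_t(y,z)-\kappa\,\pi(z\mid C)\big)_+ .$$

This is small when a run from a typical state spreads over a fraction $1/\kappa$ of its cell.

**Proposition 3** *Let $\kappa>0$ be arbitrary. Assumptions 1 and 2 are not required.*

1. *Suppose that $\sum_z(\pi(z)-M\nu K_0(z))_+\le\eta$. Take $B$ independent proposals $q_j$, draw $Y_j\sim q_j$, and put $w_j=f(Y_j)/q_j(Y_j)$. Let $\tilde Z$ be the mean of the $w_j$, and select $Y$ among the $Y_j$ with probabilities proportional to $w_j$. Then the law of $Y$ is within $\delta$ of $\pi$ in total variation, and $\mathbb E|\tilde Z/Z-1|\le2\delta$, where*
$$\delta=\eta+2Le(\kappa)+L\sqrt{M\kappa/N}+\sqrt{M/B}.$$
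2. *If $\nu=\pi$, then*
$$\tfrac12e(2N)\ \le\ \mathbb E\|q-\pi\|_{\rm TV}\ \le\ 2Le(\kappa)+L\sqrt{\kappa/N}.$$

The last proposition identifies $q$ with the law of an ordinary, possibly unconverged, chain.

**Proposition 4** *Let $P$ be lazy and $\pi$-reversible, and suppose that $K_C=P_C^\tau$ satisfies Assumption 1. Let $\nu=P^T(x,\cdot)$ with $T\ge1$, and put $\ell=\log(1/\pi_*)$. Then*

$$\mathbb E\|q-P^T(x,\cdot)\|_{\rm TV}\le\sqrt{\frac{L\kappa}{2N}}+4L\tau\Big(\frac{\ell^2}{T}\Big)^{1/6}.$$

# B Proofs

Regard Algorithm 1 as run on all cells. Sums involving particles range over cells of positive mass. Let $\mathcal F_t$ be generated by the particles at levels less than $t$, and define the $\mathcal F_t$-measurable distribution

$$\mu_t=\sum_{C\in\mathcal C_t}q(C)\rho_C .$$

Then $\mu_0=\nu K_0$, $\mu_L=q$, and

$$\mu_{t+1}=\sum_{C\in\mathcal C_t}\frac{q(C)}N\sum_{i=1}^NK_{t+1}(\xi_i^C,\cdot),\qquad\mathbb E[\mu_{t+1}\mid\mathcal F_t]=\mu_tK_{t+1}.\tag{2}$$

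## B.1 Proof of Proposition 1

Put $\nu_t=\nu K_0\cdots K_t$. By (2), $\mathbb E\mu_t=\nu_t$. This proves the first claim and shows that $\mu_t\ll\nu_t$ almost surely.

Condition on $\mathcal F_t$ and write $g=\mu_tK_{t+1}$. For $z\in C\in\mathcal C_t$ we have $g(z)=q(C)g_C(z)$, where $g_C=\rho_CK_{t+1}$. The particles are independent, so

$$\mathbb V[\mu_{t+1}(z)\mid\mathcal F_t]\le\frac{q(C)^2}N\,g_C(z)\Big(\max_{y\in C}K_{t+1}(y,z)-g_C(z)\Big).$$

Divide by $g(z)$ and sum over the states where it is positive. Relative entropy is at most the $\chi^2$-divergence, so Assumption 1 gives

$$\mathbb E[D(\mu_{t+1}\|g)\mid\mathcal F_t]\le\sum_Cq(C)\frac{\kappa-1}N=\frac{\kappa-1}N.$$

This one-step estimate is of the kind used in channel resolvability (Han and Verdú 1993).

Since $g$ is the conditional mean of $\mu_{t+1}$,

$$\mathbb E[D(\mu_{t+1}\|\nu_{t+1})\mid\mathcal F_t]=\mathbb E[D(\mu_{t+1}\|g)\mid\mathcal F_t]+D(\mu_tK_{t+1}\|\nu_tK_{t+1}).$$

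By data processing, the last term is at most $D(\mu_t\|\nu_t)$. Take expectations and sum over $t$, starting from $\mu_0=\nu_0$. ∎

## B.2 Proof of Proposition 2

Fix $q$. Let $H_q$ be the kernel taking $Y_0$ to the output, so that $H=R\,\mathbb EH_q$. Put $u=\pi/q$ on the support of $q$. For distinct $x,z$ in this support,

$$H_q(x,z)=B\,\pi(z)\,\mathbb E\bigg[\frac1{u(x)+u(z)+\sum_{j=2}^Bu(Y_j)}\ \bigg|\ q\bigg].\tag{3}$$

Thus $\pi(x)H_q(x,z)$ is symmetric. States outside the support are neither left nor entered. Hence $H_q$ is $\pi$-reversible and $H$ preserves $\pi$.

*i)* We use Jensen's inequality as in Andrieu et al (2018). Let $G=\{x:\pi(x)\le Bq(x)\}$. The right side of (3) is also a lower bound when $x=z$, and $\mathbb E[u(Y_j)\mid q]\le1$. Therefore

$$H_q(x,z)\ge\pi(z)/3\qquad\text{for }x,z\in G.\tag{4}$$

We next show that the sweep reaches $G$ from every state. Write $\bar q=\nu R$ and $a=\min_yR(y,G)$. Apply $K_1\cdots K_L$ to the measure $\min\{K_0(y,\cdot),M\nu K_0\}$. The result has mass at least $\alpha$ and lies below both $R(y,\cdot)$ and $M\bar q$. It follows that

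$$a\ge\alpha-M\bar q(G^c).$$

Let $F=\{q<\bar q/2\}$. On $G^c\setminus F$ we have $\bar q\le2q<2\pi/B$, so $\bar q(G^c)\le\bar q(F)+2/B$.

The function $\psi(s)=s\log s-s+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Since $D(q\|\bar q)=\sum\bar q\,\psi(q/\bar q)$, Proposition 1 gives $\mathbb E\bar q(F)\le7L\kappa/N$. By the choice of $N$ and $B$, and since $\pi R=\pi$,

$$\mathbb Ea\ge\alpha-\frac\alpha4-\frac\alpha4=\frac\alpha2,\qquad\pi(G)\ge a.\tag{5}$$

By (4), for all $y$ and $z$,

$$H(y,z)\ge\tfrac13\pi(z)\,\mathbb E[a\,\mathbb I(z\in G)].$$

The right side does not depend on $y$. Its total mass is $\frac13\mathbb E[a\pi(G)]\ge\frac13\mathbb Ea^2\ge\alpha^2/12$. Doeblin's coupling argument proves part 1.

*ii)* First suppose that all the $X$'s have law exactly $\pi$. By (5),

$$\mathbb P(w(X)\le BZ)=\mathbb E\pi(G)\ge\alpha/2.$$

For $s>0$ we also have $\mathbb P(w(X)\le sZ)=\mathbb E\,\pi(\{\pi\le sq\})\le s$. Thus $\min_jw(X_j)$ lies in $[Z/(50J),BZ]$ except with probability $e^{-4}+1/50<0.04$. On this event

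$$BZ\le\zeta\le50JB^2Z.$$

Condition on such a $\zeta$. Then $\theta=\mathbb E\min\{1,\zeta/w(X)\}\ge\alpha/2$. The terms in the denominator of $\hat Z$ lie in $[0,1]$ and have mean $\theta$. By (1), those in the numerator lie in $[0,\zeta]$ and have mean $Z\theta$. In both cases the variance divided by the squared mean is at most $100JB^2/\alpha$.

By Chebyshev's inequality, each sum has relative error at most $\varepsilon/3$ except with probability $0.09$. When both do, $|\hat Z/Z-1|\le\varepsilon$.

Finally, part 1 couples the $J+r$ actual endpoints with exact samples except with probability $1/40$. The total failure probability is at most $0.04+0.18+0.025<1/4$. ∎

## B.3 Proof of Theorem 1

Fix a cell $C$ and write $\pi_C=\pi(\cdot\mid C)$. Let $\varphi_1=1,\varphi_2,\dots$ be an orthonormal eigenbasis of $P_C$ in $L^2(\pi_C)$. For $m\ge1$ put

$$A^{(m)}(y,z)=\pi_C(z)\sum_{j\le\min\{m,|C|\}}(1-\lambda_j(P_C))^\tau\varphi_j(y)\varphi_j(z).$$

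We have $\sum_j\varphi_j(y)^2=1/\pi_C(y)\le1/\pi_*$. Whenever $\lambda_{m+1}(P_C)\ge\lambda$, the Cauchy–Schwarz inequality therefore gives

$$|P_C^\tau(y,z)-A^{(m)}(y,z)|\le\frac{e^{-\lambda\tau}}{\pi_*}\pi_C(z)\le\frac{\pi_C(z)}{2(k+1)}.\tag{6}$$

*i), ii)* The rows of $A^{(k)}$ span a space of dimension $d\le k$. Choose rows $x_1,\dots,x_d$ whose determinant in a basis of this space has the largest absolute value. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Applying (6) to $y$ and to each $x_i$ yields

$$P_C^\tau(y,z)\le\sum_{i=1}^dP_C^\tau(x_i,z)+\tfrac12\pi_C(z)\qquad\text{for all }y,z\in C.\tag{7}$$

Maximize over $y$ and sum over $z$. The result is at most $k+1/2$. Adding this bound over the children of a cell proves part 1.

For $C=\mathsf S$, let $\nu$ be uniform on $x_1,\dots,x_d$. By (7),

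$$\min\{K_0(y,z),k\,\nu K_0(z)\}\ge K_0(y,z)-\pi(z)/2 .$$

Summing over $z$ proves part 2.

*iii)* In Proposition 2 we now have $B=16k$, $N=O(bk^2L)$, $J=16$ and $r=O(k^2/\varepsilon^2)$. The contraction factor is $47/48$. An iteration uses $(B+1)N$ agents for at most $2L\tau$ steps, and the runs in Algorithm 3 can be made simultaneously. This gives the stated costs.

*iv)* Take $C=\mathsf S$. If $\lambda_2(P)\ge\lambda$, then (6) holds with $m=1$. All rows of $A^{(1)}$ are equal, so (7) holds for any nonempty list of seeds.

It remains to treat a monotone $P$ with $\lambda_2(P)<\lambda\le\lambda_3(P)$. The second eigenfunction can then be taken increasing, by a standard argument; see Nacu (2003). The indicators of the sets $\{y:y\ge x\}$ span all functions, so some increasing $h$ has $\langle h,\varphi_2\rangle\ne0$. The increasing functions

$$(1-\lambda_2(P))^{-j}\big(P^jh-\pi(h)\big)$$

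converge to $\langle h,\varphi_2\rangle\varphi_2$.

Every value of $\varphi_2$ therefore lies between its values at the two extreme states. Every row of $A^{(2)}$ is then a convex combination of the two extreme rows. By (6), inequality (7) holds with these two seeds, since $2/(2(k+1))\le1/2$. The proof is completed as in *ii)* and *iii)*. ∎

## B.4 Proof of Proposition 3

*i)* We follow only the part of the population that is needed to cover $\pi$. Put $\sigma_0=\min\{\pi/M,\mu_0\}$. Given $\sigma_t\le\mu_t$, let $a_t=\sigma_t/\mu_t\in[0,1]$, with $0/0=0$, and put

$$\sigma_{t+1}=\sum_{C\in\mathcal C_t}\frac{q(C)}N\sum_ia_t(\xi_i^C)K_{t+1}(\xi_i^C,\cdot).$$

Then $\sigma_{t+1}\le\mu_{t+1}$ and $\mathbb E[\sigma_{t+1}\mid\mathcal F_t]=\sigma_tK_{t+1}$. In particular $\mathbb E\sigma_t\le\pi/M$ for all $t$.

Fix $t<L$. For a matrix $A$ define the conditionally centered measure

$$\Gamma(A)=\sum_{C\in\mathcal C_t}\frac{q(C)}N\sum_ia_t(\xi_i^C)A(\xi_i^C,\cdot)-\sigma_tA .$$

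Then $\sigma_{t+1}A_{t+1}-\sigma_tA_t=\Gamma(A_t)$. Write $A_t=A'+A''$, where $A'(y,z)=\min\{A_t(y,z),\kappa\pi(z\mid C)\}$ for $y\in C$. The triangle inequality and $\mathbb E\sigma_t\le\pi/M$ give

$$\mathbb E\|\Gamma(A'')\|_1\le2e(\kappa)/M.$$

For $z\in C$, the conditional variance of $\Gamma(A')(z)$ is at most

$$\frac{q(C)}N\sum_{y\in C}\sigma_t(y)A'(y,z)^2\le\frac\kappa N\,q(C)\pi(z\mid C)\,(\sigma_tA_t)(z).$$

Take square roots and sum over $C$ and $z$. By Cauchy–Schwarz and Jensen,

$$\mathbb E\|\Gamma(A')\|_1\le\mathbb E\sqrt{\kappa\,\sigma_t(\mathsf S)/N}\le\sqrt{\kappa/(MN)}.$$

Now $\|\pi-M\sigma_0A_0\|_1\le\eta$ and $\sigma_L\le q$. Summing over the levels gives

$$\mathbb E\sum_z(\pi(z)-Mq(z))_+\le\eta+2Le(\kappa)+L\sqrt{M\kappa/N}=:\delta_0.\tag{8}$$

Put $u_j=w_j/Z$ and $U=B^{-1}\sum_ju_j\delta_{Y_j}$. Then $\mathbb EU\le\pi$ and $U(\mathsf S)=\tilde Z/Z$. The variables $\min\{u_j,M\}$ are independent. They have second moment at most $M$ and, by (8), mean at least $1-\delta_0$. Hence

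$$\mathbb E(1-U(\mathsf S))_+\le\delta_0+\sqrt{M/B}=\delta .$$

Since $\mathbb EU(\mathsf S)\le1$, this gives $\mathbb E|U(\mathsf S)-1|\le2\delta$. For every $E\subseteq\mathsf S$,

$$\mathbb P(Y\in E)=\mathbb E\frac{U(E)}{U(\mathsf S)}\le\mathbb EU(E)+\mathbb E(1-U(\mathsf S))_+\le\pi(E)+\delta .$$

*ii)* The upper bound is (8) with $M=1$ and $\eta=0$.

For the lower bound put $\epsilon=\mathbb E\|q-\pi\|_{\rm TV}$ and fix $t<L$. By (2),

$$\mathbb E[q\mid\mathcal F_{t+1}]=\sum_{C\in\mathcal C_t}\frac{q(C)}N\sum_iA_t(\xi^C_i,\cdot).$$

For nonnegative numbers, $(\sum_is_i-c)_+\ge\sum_i(s_i-c)_+$. Together with Jensen's inequality this gives

$$\epsilon\ge\mathbb E\sum_{C:\,q(C)>0}\ \sum_{y\in C}\mu_t(y)\sum_{z\in C}\Big(A_t(y,z)-\frac{N\pi(z)}{q(C)}\Big)_+ .$$

If $q(C)\ge\pi(C)/2$, the innermost sum is at least

$$h(y)=\sum_{z\in C}\big(A_t(y,z)-2N\pi(z\mid C)\big)_+\in[0,1].$$

The remaining cells satisfy $q(C)<\pi(C)-q(C)$, so their total $q$-mass is at most $\|q-\pi\|_{\rm TV}$. Since $\mathbb E\mu_t=\pi$, we obtain $\sum_y\pi(y)h(y)\le2\epsilon$. Maximizing over $t$ gives $e(2N)\le2\epsilon$. ∎

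## B.5 Proof of Proposition 4

By Proposition 1 and Pinsker's inequality, $\mathbb E\|q-\nu R\|_{\rm TV}\le\sqrt{L\kappa/(2N)}$. It remains to show that the sweep hardly changes $\nu$. The argument uses local stationarity, as in Liu et al (2024).

Let $Q(y,z)=\pi(y)P(y,z)$. For a signed measure $m=h\pi$ put

$$V(m)=\sum_{y,z}Q(y,z)\,|h(y)-h(z)|.$$

This is a seminorm, and $V(m)\le2\|m\|_1$. Let $P_t$ act as $P_C$ on each $C\in\mathcal C_t$. For $z\in C$, reversibility gives

$$mP_t(z)-m(z)=\sum_{y\in C}Q(y,z)(h(y)-h(z)),$$

so $\|mP_t-m\|_1\le V(m)$. The sweep is a product of $L\tau$ such kernels. By telescoping,

$$\|\nu R-\nu\|_1\le L\tau V(\nu).\tag{9}$$

Write $m_s=P^s(x,\cdot)=h_s\pi$ and $\Delta_s=\sum_{y,z}Q(y,z)|h_s(y)-h_{s+1}(z)|$. Pinsker's inequality on $\mathsf S^2$ gives

$$D(m_s\|\pi)-D(m_{s+1}\|\pi)=\sum_{y,z}Q(y,z)h_s(y)\log\frac{h_s(y)}{h_{s+1}(z)}\ge\frac{\Delta_s^2}2 .$$

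By laziness, the diagonal terms of $\Delta_s$ show that $\|m_s-m_{s+1}\|_1\le2\Delta_s$. Hence $V(m_s)\le3\Delta_s$. Since $D(m_0\|\pi)\le\ell$,

$$\sum_{s\ge0}V(m_s)^2\le18\ell.\tag{10}$$

Next write $P=(I+P')/2$ with $P'$ stochastic. Then $\|m_s-m_{s+1}\|_1$ is at most the $\ell^1$-distance between the binomial laws with parameters $(s,\frac12)$ and $(s+1,\frac12)$. This distance equals the largest atom of the first law, which is at most $s^{-1/2}$.

Put $j=\lceil(\ell T)^{1/3}\rceil$. By (10), some $s$ with $T\le s<T+j$ has $V(m_s)\le\sqrt{18\ell/j}$. Therefore

$$V(\nu)=V(m_T)\le\sqrt{\frac{18\ell}j}+\frac{2(j-1)}{\sqrt T}\le7\Big(\frac{\ell^2}T\Big)^{1/6}.$$

Inserting this in (9) and dividing by two completes the proof. ∎
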